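# Which Architectures Make Conditional Flow Matching an Exact Likelihood?

Claude

*Autonomous unpublished manuscript*

## Abstract

With the weight $(1-t)/t$, the conditional flow matching (CFM) loss of a sample gives its negative log-likelihood (NLL), provided the model is the unrestricted population optimum. We determine which *restricted* models keep this property at their own optimum. The answer covers every architecture with a linear read-out at each noise level, with arbitrary and possibly infinitely many features. Up to features that training never uses, such an architecture is exact if and only if it splits into a Gaussian part, governed by a Jordan algebra, and independent blocks, governed by a Laplacian algebra. In these cases CFM training is maximum likelihood even under misspecification, and reward-weighted CFM never lowers the reward of the ODE sampler. Sliding windows, causal masks and finite feature sets that learn non-Gaussian laws are not exact. **Exactness comes only from Gaussianity, independence and symmetry, where the symmetry need not be that of a group.**

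**Table 1.** Is the CFM loss of the trained model its pointwise NLL? ✓: for all test laws (Sec. 3.2). ✗: it fails for some data arbitrarily close to the standard Gaussian.

| Architecture | Exact | Learned law | See |
|---|---|---|---|
| Affine fields | ✓ | moment-matched Gaussian | Sec. 5 |
| Arbitrary fields on disjoint blocks | ✓ | product of marginals | Sec. 5 |
| Equivariant fields | ✓ | symmetrized data | Sec. 5 |
| Gradients from any Laplacian algebra | ✓ | data averaged over level sets | Prop. 5.1 |
| Finitely many features, learning some non-Gaussian law | ✗ | | Cor. 5.2(i) |
| Contains the affine fields, learns more, but is not universal | ✗ | | Cor. 5.2(ii) |
| Overlapping windows or causal masks | ✗ | | Cor. 5.2(iii) |

## 1 Introduction

Flow matching trains a generator by regression [1]. Post-training methods then often read the regression loss of one sample as its NLL, because the true likelihood of the ODE is expensive [2]. Han, Sun and Lin [3] computed the error of this substitution. Among the regimes they examine, one is exact: the weight is $w_{\rm sc}(t)=(1-t)/t$ and the model equals the true marginal velocity of the data.

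That regime requires a model rich enough to represent the data. A local, equivariant or finite-width model converges to a different field, and its NLL is that of whatever law this field generates. This leads to our question:

> *For which architectures is the CFM loss of the trained model its own exact NLL, whatever the data?*

The obstacle is that CFM fits each noise level separately, while exactness requires the fitted fields to come from noising a single law. Projection onto the architecture must therefore be compatible with the nonlinear equation obeyed by the score.

We show that this happens precisely when training selects among gradients of potentials

$$
f(y)=\langle y_0,Ay_0\rangle+\langle b,y_0\rangle+a_1(y_1)+\dots+a_k(y_k).
$$

Here $y=(y_0,\dots,y_k)$ is an orthogonal splitting. The matrix $A$ ranges over a space closed under squaring, and $b$ over an invariant subspace. The tuple $(a_1,\dots,a_k)$ ranges over an algebra of polynomials closed under the Laplacian, and limits are allowed. The features are not assumed to be polynomial, smooth, gradient or constant in time.

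We make three contributions.

- **A classification of exact architectures.** The list above is complete. Necessity uses only data near the Gaussian, and only that the loss is the NLL of *some* density (Theorem 4.2).
- **A structure theorem for polynomials.** We classify the linear spaces of polynomials closed under the Ornstein–Uhlenbeck generator and the product $\langle\nabla f,\nabla g\rangle$. Outside a quadratic part, these two operations force closure under blockwise multiplication (Theorem 4.3).
- **Off-policy and on-policy consequences.** Exact architectures perform maximum likelihood, give exact ratios, and improve rewards monotonically. Several common architectures are not exact (Secs. 5 and 6).

## 2 Related Work

**Denoising losses and likelihoods.** The likelihood-weighted loss bounds the NLL of the stochastic sampler, with equality for a true score [4]. The pointwise identity at the optimum appears in [5] and, for linear paths, in [3]. The bound need not hold for the ODE [6], and learned scores can violate the equation that true scores satisfy [7]. Lemma A.1 is a converse to the equality case. Our subject is the class of models for which training lands in that case.

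**Restricted score models.** Forbes and Lauritzen [8] proved that score matching equals maximum likelihood for Gaussian models whose concentration matrices form a Jordan algebra, a class studied by Jensen [9]. Chen, Katsoulakis and Zhang [10] relate equivariant score matching to the symmetrized data. These are the closest earlier results, and both give sufficient conditions for particular classes. Optimal local denoisers are computed in [11], and linear, polynomial and bottleneck denoisers are analyzed in [12]. We know of no earlier necessary and sufficient condition.

**Laplacian algebras.** Mendes and Radeschi [13, 14] introduced these algebras, constructed their averaging operators, and matched them with partitions of spheres into equidistant submanifolds. Examples that do not come from groups include Radeschi's Clifford foliations [15]. That theory assumes closure under multiplication. Theorem 4.3 derives it, together with the splitting into blocks.

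## 3 Preliminaries

### 3.1 Gaussian Paths and the CFM Estimate

Let $\gamma=\mathcal N(0,I_d)$. We identify laws with their densities. For independent $X_0\sim p$ and $X_1\sim\gamma$, let $p_t$ be the law of $X_t=(1-t)X_0+tX_1$. The marginal velocity is

$$v^p(x,t)=\frac{x-\mathbb E[X_0\mid X_t=x]}{t}.$$

The CFM estimate of the NLL under a field $v$ is

$$
\hat\ell_\varepsilon(v;x_0)=\frac d2\log(2\pi e\varepsilon^2)+\int_\varepsilon^1 w_{\rm sc}(t)\,\mathbb E\big[\,|v(X_t,t)-(X_1-x_0)|^2\,\big|\,X_0=x_0\big]dt .
$$

In [3], the NLL is written as $\hat\ell_\varepsilon$ plus an interior residual $\mathcal G$ and a boundary residual. If $p$ has finite second moment, then $v^p$ generates $p$, its interior residual vanishes, and [3, Prop. 5.2]

$$
\hat\ell_\varepsilon(v^p;x_0)=-\mathbb E[\log p_\varepsilon(X_\varepsilon)\mid X_0=x_0]. \tag{1}
$$

Average over $x_0$ and use the orthogonality of conditional expectation. For every measurable $v$, with $H$ denoting differential entropy, this gives

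$$
\mathbb E_p\,\hat\ell_\varepsilon(v;X_0)=H(p_\varepsilon)+\int_\varepsilon^1w_{\rm sc}(t)\,\|v-v^p\|^2_{L^2(p_t)}dt. \tag{2}
$$

### 3.2 Linear Architectures

Put $\sigma_t^2=(1-t)^2+t^2$ and $e^{-s}=(1-t)/\sigma_t$. Write

$$L=\Delta-\langle y,\nabla\rangle,\qquad P_s=e^{sL},\qquad \Gamma(f,g)=\langle\nabla f,\nabla g\rangle .$$

If $p=\rho\gamma$, then $X_t/\sigma_t$ has law $\rho_s\gamma$, where $\rho_s=P_s\rho$. We parametrize fields by

$$
v(x,t)=\frac{2t-1}{\sigma_t^2}\,x-\frac{t}{(1-t)\sigma_t}\,g_s(x/\sigma_t).
$$

The first term is $v^\gamma$. By Tweedie's formula, $v^p$ corresponds to $g_s=\nabla\log\rho_s$.

A **linear architecture** $V$ is a finite or countable family of jointly measurable features $\phi_j(y,s)$ with $\phi_j(\cdot,s)\in L^2(\gamma;\mathbb R^d)$. It allows any $g_s$ in their closed span $V_s$. Examples are frozen networks with a time-dependent last layer, and the classes of all local or all equivariant fields.

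A **test law** is a law $p=\rho\gamma$ with $\rho$ and $1/\rho$ bounded. For such $p$, the CFM loss at each time has a unique minimizer in $V_s$, namely the $L^2(\rho_s\gamma)$-projection of $\nabla\log\rho_s$. These minimizers form the **trained field** $\hat v^p$. It is defined almost everywhere and does not depend on the positive time weight used in training.

**Definition 3.1 (Exactness).** $V$ is *exact* if, for every test law $p$, there is a density $q$ with finite second moment such that $\hat v^p=v^q$ and $\hat\ell_\varepsilon(\hat v^p;\cdot)\to-\log q$ almost everywhere as $\varepsilon\downarrow0$.

The trained ODE then generates $q$, which may differ from $p$. Its interior residual is zero and its boundary residual tends to zero.

## 4 A Classification of Exact Architectures

**Setup.** Consider an orthogonal splitting $\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_k$ with $E_c\ne0$ for $c\ge1$. We allow $k=0$ or $E_0=0$. A tuple $a=(a_1,\dots,a_k)$ of functions on the blocks is a function on the disjoint union $\Omega=E_1\sqcup\dots\sqcup E_k$. Products and derivatives act blockwise. Put $r_c=|y_c|^2$ and $r=(r_1,\dots,r_k)$.

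**Definition 4.1 (Standard spaces).** Choose

- a linear space $J$ of symmetric maps of $E_0$ that is closed under squaring (a Jordan algebra);
- a subspace $U\subset E_0$ with $JU\subset U$;
- an algebra $\mathcal A$ of polynomial tuples on $\Omega$ that contains $1$ and $r$ and satisfies $\Delta\mathcal A\subset\mathcal A$ (a Laplacian algebra).

The associated *standard space* is

$$
\mathcal F=\Big\{\text{const}+\langle y_0,Ay_0\rangle+\langle b,y_0\rangle+\sum_{c=1}^k a_c(y_c):\ A\in J,\ b\in U,\ a\in\mathcal A\Big\}. \tag{3}
$$

The *standard architecture* $\nabla\mathcal F$ uses these gradients as features at every time.

**Theorem 4.2 (Exact architectures are standard).** *For a linear architecture $V$, the following are equivalent.*

*(a) $V$ is exact.*

*(b) For some $\delta\in(0,1)$ and every law with $\|p/\gamma-1\|_\infty<\delta$, the estimate $\hat\ell_\varepsilon(\hat v^p;\cdot)$ converges almost everywhere to the NLL of some probability density.*

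*(c) There is a standard space $\mathcal F$ such that $V$ and $\nabla\mathcal F$ have the same trained field for every test law.*

*In this case $\mathcal F$ can be chosen so that, for almost every $s$,*

$$V_s=\overline{\nabla\mathcal F}\oplus N_s, \tag{4}$$

*where $N_s$ is orthogonal in $L^2(\gamma)$ to all gradient fields.*

The proof is in App. A.1. In particular, the usable part of an exact architecture cannot change with the noise level.

The proof perturbs the data around $\gamma$. The first-order term shows that the usable potentials are spanned by an $L$-invariant space of polynomials. The second-order term shows that this space is closed under $\Gamma$. The next theorem then identifies it.

**Theorem 4.3 (Structure of closed spaces).** *Let $\mathcal F$ be a linear space of polynomials on $\mathbb R^d$ containing the constants. Then $L\mathcal F\subset\mathcal F$ and $\Gamma(\mathcal F,\mathcal F)\subset\mathcal F$ if and only if $\mathcal F$ is standard.*

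The proof is in App. A.2. It finds the blocks as the directions where high-degree elements of $\mathcal F$ concentrate.

## 5 Off-Policy Setting: What Exact Architectures Learn

**Training is maximum likelihood.** Fix a standard space, and let $\gamma_c$ be the standard Gaussian on $E_c$. Call a function on $\Omega$ *basic* if it agrees almost everywhere with a $\sigma(\mathcal A)$-measurable function. Let $\mathcal E$ be the family of products of probability densities

$$
\mathcal N(m,\Sigma)\otimes\beta_1\gamma_1\otimes\dots\otimes\beta_k\gamma_k,\qquad m\in U,\quad 0\prec\Sigma\in I+J,\quad \beta\text{ basic}.
$$

To treat data beyond test laws, we use the *smooth version* of the architecture, in which $a$ in (3) is any smooth basic function.

**Proposition 5.1 (Exactness under misspecification).** *For every density $p$ with finite second moment, there is $q\in\mathcal E$ with finite second moment such that:*

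*(i) $v^q$ minimizes the CFM loss at every time in the smooth version. If $p$ is a test law, $v^q$ is the trained field of $\nabla\mathcal F$.*

*(ii) $\mathbb E_p\log(q/q')=\mathrm{KL}(q\|q')$ for all $q'\in\mathcal E$. Thus $q$ is the unique maximum likelihood fit to $p$ in $\mathcal E$.*

*Moreover, $\hat\ell_\varepsilon(v^q;\cdot)\to-\log q$ almost everywhere for every $q\in\mathcal E$ with $\beta$ and $1/\beta$ bounded. The fitted $q$ has such a $\beta$ whenever the marginals of $p$ on $E_1,\dots,E_k$ are test laws.*

The proof is in App. A.3.

**Examples.** Taking $k=0$, with $J$ and $U$ maximal, gives the moment-matched Gaussian. With $E_0=0$, the algebra of all tuples gives the product of the block marginals. The tuples $(a,\dots,a)$ give weight tying. One block with the invariant ring of a compact group $G\subset O(d)$ gives the symmetrized data.

The classes of all affine, all blockwise and all equivariant fields have these same trained fields. In each case $v^q$ belongs to the class, and replacing $p$ by $q$ leaves the loss of every member unchanged.

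Some exact architectures do not come from a group. Following [15], take symmetric $16\times16$ matrices $C_0,\dots,C_8$ with $C_iC_j+C_jC_i=2\delta_{ij}I$. Then $|y|^2$ and the forms $\langle y,C_iy\rangle$ generate a Laplacian algebra. The $C_i$ generate the full matrix algebra, so only $\pm I$ preserve all these forms. Yet the algebra contains just 10 independent quadratic forms out of 136, so it is not an invariant ring.

**Common restrictions are not exact.** A *mask* is a $0/1$ matrix $M$ with unit diagonal. A field respects $M$ if its $i$th coordinate depends only on those $y_j$ with $M_{ij}=1$.

**Corollary 5.2 (Three obstructions).** *Let $V$ be exact, and consider training on test laws.*

*(i) If $V$ has finitely many features, every trained model is Gaussian.*

*(ii) If every $V_s$ contains all affine fields, then either $V$ always learns the moment-matched Gaussian, or it always learns the data law itself.*

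*(iii) If every $V_s$ respects a mask $M$ and contains the field $My$, then $M_{ij}=1$ is an equivalence relation.*

The proof is in App. A.4. Part (iii) excludes causal masks and overlapping sliding windows, with or without translation equivariance.

## 6 On-Policy Setting: Exact Ratios and Reward Improvement

One round of reward-weighted CFM samples from the current ODE, weights each sample's loss by a reward $R$, and minimizes over the architecture. The CFM log-ratio of the new field $v^+$ to the old field $v$ is $\hat\ell_\varepsilon(v;\cdot)-\hat\ell_\varepsilon(v^+;\cdot)$.

**Proposition 6.1 (Ratios after optimization).**

*(i) Use the smooth version of a standard architecture. Start from $v^q$, where $q\in\mathcal E$, and suppose $\beta$ and $R$ are bounded above and below by positive constants. Then $v^+=v^{q^+}$ for a law $q^+$ of the same kind. The CFM log-ratio converges almost everywhere to $\log(q^+/q)$, and*

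$$\mathbb E_{q^+}R\ \ge\ e^{\mathrm{KL}(q^+\|q)}\,\mathbb E_qR .$$

*(ii) Suppose $V$ is not exact, and start from $v^\gamma$. There are rewards, arbitrarily close to $1$ in the supremum norm, for which the CFM log-ratio does not converge almost everywhere to $\log(q/\gamma)$ for any probability density $q$.*

The proof is in App. A.5. The inequality in (i) is the expectation-maximization argument of Dayan and Hinton [16]. Proposition 5.1 is what makes it apply to a restricted ODE model trained by regression.

## 7 Conclusion

The identity between the CFM loss and the NLL survives a linear restriction of the model exactly when the restriction is built from Jordan algebras, independent blocks and Laplacian algebras. CFM then coincides with maximum likelihood.

The classification concerns population optima, the read-out weight $w_{\rm sc}$, and architectures that contain $v^\gamma$ and have a separate linear read-out at each time. It does not cover nonlinear parameter sharing across times, and it does not bound the residual of an inexact architecture.

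## Appendix A: Proofs

Let $\mathcal H_n$ be the space of Hermite polynomials of degree $n$, on which $L=-n$. Let $W$ be the mean-zero part of the Sobolev space $H^1(\gamma)$, with inner product $\int\Gamma(f,g)\,d\gamma$. We use the following standard facts.

- By the Poincaré inequality, $\nabla W$ is closed in $L^2(\gamma;\mathbb R^d)$ and contains every square-integrable gradient of a smooth function.
- Mean-zero functions in $C_c^\infty$ are dense in $W$.
- For $s>0$, $P_s$ is self-adjoint on $W$ and maps mean-zero $L^2(\gamma)$ boundedly into $W$, with dense range.
- Nelson's hypercontractive inequality gives $\|P_1u\|_4\le\|u\|_2$.

### A.1 Proof of Theorem 4.2

**Lemma A.1 (Rigidity).** *Let $v$ be measurable and let $q$ be a probability density. If $\hat\ell_\varepsilon(v;\cdot)\to-\log q$ almost everywhere, then $v=v^q$ almost everywhere.*

*Proof.* Fix a sequence $\varepsilon\downarrow0$. By Egorov's theorem, there are increasing bounded sets $B_n$ with $q(B_n)\to1$, on which $\log q$ is bounded and the convergence is uniform. Let $\nu$ be $q$ conditioned on $B_n$. Then

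$$\mathbb E_\nu\hat\ell_\varepsilon\to-\mathbb E_\nu\log q=H(\nu)-\log q(B_n).$$

Adding independent noise does not lower entropy, so $H(\nu_\varepsilon)\ge H(\nu)+d\log(1-\varepsilon)$. By (2),

$$\int_0^1w_{\rm sc}(t)\int|v-v^\nu|^2\,\nu_t\,dx\,dt\le-\log q(B_n).$$

Fix $x$ and $t\in(0,1)$. The Gaussian transition density, multiplied by $1+|x_0|$, is bounded in $x_0$. Hence $\nu_t(x)\to q_t(x)>0$ and $v^\nu(x,t)\to v^q(x,t)$ as $n\to\infty$. Fatou's lemma finishes the proof. ∎

*Proof of Theorem 4.2.* We use Theorem 4.3 and Proposition 5.1, whose proofs are independent of this one. Proposition 5.1 gives (c)⇒(a), and (a)⇒(b) is immediate. Assume (b).

**Step 1: linearization.** Let $\Pi_s$ be the $L^2(\gamma)$-projection onto $V_s$. Take a bounded mean-zero $h$ and the data $\rho=1+\eta h$. Here $\eta\downarrow0$ along a sequence, with $\eta\|h\|_\infty<\min(\delta,1/2)$. The normal equation for the trained field is

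$$g_s^\eta+\eta\,\Pi_s\big[(P_sh)\,g_s^\eta\big]=\eta\,\Pi_s\nabla P_sh. \tag{5}$$

It gives $\|g_s^\eta\|_2\le2\eta\|\nabla P_sh\|_2$, and then

$$\|g_s^\eta-\eta\,\Pi_s\nabla P_sh\|_2\le2\eta^2\|h\|_\infty\|\nabla P_sh\|_2 . \tag{6}$$

By Lemma A.1, $g_s^\eta=\nabla f_s^\eta$ for almost every $s$, where $f_s^\eta=\log P_s(q^\eta/\gamma)$ for some density $q^\eta$. This function is smooth and solves $\partial_sf=Lf+\Gamma(f,f)$. For $\chi\in C_c^\infty(0,\infty)$ and mean-zero $\varphi\in C_c^\infty(\mathbb R^d)$, it follows that

$$
\Lambda(f^\eta):=\iint\big[-\chi'f_s^\eta\varphi+\chi\,\Gamma(f_s^\eta,\varphi)\big]d\gamma\,ds=\iint\chi\,|\nabla f_s^\eta|^2\varphi\,d\gamma\,ds. \tag{7}
$$

Subtracting the mean of $f_s^\eta$ does not change (7), so from now on $f_s^\eta\in W$.

Let $h$ run through a countable $L^2$-dense set of bounded mean-zero functions. By (6), for almost every $s$, each $\Pi_s\nabla P_sh$ is a limit of gradients. By density, $\Pi_s$ maps $\nabla W$ into itself. It therefore commutes with the projection onto $\nabla W$ and induces an orthogonal projection $\pi_s$ on $W$.

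Put $u_s=\pi_sP_sh$. Then (6) says that $f_s^\eta=\eta u_s+O(\eta^2)$ in $W$, locally uniformly in $s$ outside a null set.

**Step 2: first order.** Divide (7) by $\eta$ and pass to the limit to get $\Lambda(u)=0$. By density this holds for all $\varphi\in W$. For $\varphi\in\mathcal H_n$, it says that $e^{ns}\int u_s\varphi\,d\gamma$ is almost everywhere constant. Thus $u_{s'}=P_{s'-s}u_s$ for $s<s'$ outside one null set. With $P=P_{s'-s}$, density in $h$ gives

$$\pi_{s'}P=P\pi_s .$$

Taking adjoints gives $P\pi_{s'}=\pi_sP$, so

$$P^2\pi_s=P\pi_{s'}P=\pi_sP^2 .$$

The eigenspaces of $P^2$ are the $\mathcal H_n$. Hence $\pi_s$ preserves each of them and commutes with $P$. As $P$ has dense range, $\pi_{s'}=\pi_s$.

Call the common projection $\pi$. It extends to an orthogonal projection on mean-zero $L^2(\gamma)$. Set

$$\mathcal F=\mathbb R\oplus\bigoplus_{n\ge1}\pi\mathcal H_n .$$

This space is $L$-invariant, and (4) holds.

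**Step 3: second order.** Let $h$ be any bounded mean-zero function, so that $u_s=P_s\pi h$. By (6), the functions $(f^\eta-\eta u)/\eta^2$ are bounded in $L^2_{\rm loc}((0,\infty);\pi W)$. Let $z$ be a weak limit point. Also $|\nabla f_s^\eta|^2/\eta^2\to|\nabla u_s|^2$ in $L^1(\gamma)$, locally uniformly in $s$. So (7) and $\Lambda(u)=0$ yield

$$\Lambda(z)=\iint\chi\,|\nabla P_s\pi h|^2\varphi\,d\gamma\,ds. \tag{8}$$

For $s\ge2$, hypercontractivity gives

$$\|\nabla P_s\pi h\|_4=e^{-1}\|P_1\nabla P_{s-1}\pi h\|_4\le\|h\|_2. \tag{9}$$

If $\chi$ is supported in $(2,\infty)$, both sides of (8) are therefore continuous in $\varphi\in W$.

Take $\varphi\in\mathcal H_n\cap\ker\pi$ with $n\ge1$. It is orthogonal to $\pi W$ in both $W$ and $L^2(\gamma)$, so $\Lambda(z)=0$. By continuity in $s$,

$$\int|\nabla P_3\pi h|^2\varphi\,d\gamma=0 .$$

By (9), this extends to all mean-zero $h\in L^2(\gamma)$. Every mean-zero $f\in\mathcal F$ has the form $P_3\pi h$. The polynomial $\Gamma(f,f)$ is thus orthogonal to all these $\varphi$, which means that it lies in $\mathcal F$. By polarization and Theorem 4.3, $\mathcal F$ is standard.

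**Step 4: all test laws.** Given a test law $\rho\gamma$, take $h=\rho-1$. For almost every $s$ and each $\eta$ in our sequence, $g_s^\eta$ is a gradient in $V_s$. By (4) it lies in $\overline{\nabla\mathcal F}$, so it is also the trained field of $\nabla\mathcal F$.

For either architecture, the operator on the left of (5) is affine in $\eta$ and invertible for $\eta$ in a neighborhood of $[0,1]$. Both trained fields are therefore real-analytic in $\eta$ there. They agree on a sequence tending to $0$, so they agree at $\eta=1$. ∎

### A.2 Proof of Theorem 4.3

Write $\Theta=\langle y,\nabla\rangle$. A Laplacian algebra is closed under $\Gamma$ and $\Theta$, because

$$2\Gamma(a,b)=\Delta(ab)-a\Delta b-b\Delta a,\qquad 2\Theta a=\Gamma(r,a).$$

The quadratic part of (3) is closed under $L$ and $\Gamma$ by the conditions on $J$ and $U$. So standard spaces have both closure properties.

Conversely, let $\mathcal F$ have them. We often use that a limit of elements of $\mathcal F$ of bounded degree lies in $\mathcal F$.

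**Step 1: higher products and grading.** Let $\Gamma_j(f,g)=\langle\nabla^jf,\nabla^jg\rangle$. The recursion for iterated gradients (see [17, 13]) is

$$2\Gamma_{j+1}(f,g)=(L-2j)\Gamma_j(f,g)-\Gamma_j(Lf,g)-\Gamma_j(f,Lg).$$

It follows from $L\partial_i=\partial_iL+\partial_i$. Hence $\mathcal F$ is closed under $\Gamma_j$ for all $j\ge1$.

By $L$-invariance, $\mathcal F$ is the sum of the spaces $\mathcal F\cap\mathcal H_n$. Let $f\in\mathcal F\cap\mathcal H_n$ with $n\ge2$. The entries of $\nabla^{n-1}f$ are linear forms, so $\Gamma_{n-1}(f,f)=\langle y,Ay\rangle$ with $A\succeq0$. If $A\xi=0$, then $\nabla^{n-1}\partial_\xi f=0$. Since $\partial_\xi f\in\mathcal H_{n-1}$, this forces $\partial_\xi f=0$.

Repeated use of $\Gamma$ puts $\langle y,A^iy\rangle$ in $\mathcal F$ for all $i\ge1$. So $|Qy|^2\in\mathcal F$, where $Q$ projects onto the range of $A$. Then $2\Theta f=\Gamma(|Qy|^2,f)\in\mathcal F$. For $n\le1$ we have $\Theta f=nf$.

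Thus $\Theta$ and $\Delta=L+\Theta$ preserve $\mathcal F$. In particular, $\mathcal F$ contains the homogeneous parts of its elements.

**Step 2: the blocks.** Let $\mathfrak M$ be the space of compactly supported finite signed measures $\mu$ such that

$$\mu^{[m]}(y):=\int\langle\xi,y\rangle^m\mu(d\xi)\in\mathcal F\qquad\text{for all }m\ge0 .$$

It is closed under dilations by real scalars and under weak limits with uniformly bounded supports. It has three further closure properties.

1. We have $\Delta\mu^{[m+2]}=(m+2)(m+1)(|\xi|^2\mu)^{[m]}$. By polynomial approximation, $\mathfrak M$ is closed under multiplication by continuous functions of $|\xi|$.
2. If $\mu\in\mathfrak M$ vanishes near $0$, its radial projection to the unit sphere is in $\mathfrak M$. Indeed, the $m$th moment polynomial of the projection is $(|\xi|^{-m}\mu)^{[m]}$.
3. If $\mu,\nu\in\mathfrak M$, so is the image of $\langle\xi,\zeta\rangle\,\mu(d\xi)\nu(d\zeta)$ under addition. Its moment polynomials are linear combinations of the $\Gamma(\mu^{[i]},\nu^{[j]})$.

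Let $S$ be the union of the supports of all probability measures in $\mathfrak M$ on the unit sphere. If $S\neq\emptyset$, a countable mixture gives one such measure $\mu_*$ with support $\overline S$. So $S$ is closed, and it is symmetric. By 1 and 2, the closed cone $C=\mathbb RS\cup\{0\}$ contains the support of every positive measure in $\mathfrak M$.

We claim that

$$\xi,\zeta\in C,\quad\langle\xi,\zeta\rangle\ne0\quad\Longrightarrow\quad\xi+\zeta\in C. \tag{10}$$

(This resembles the generation of Fourier modes by a quadratic nonlinearity in [18].) Apply 3 to the dilates of $\mu_*$ with radii $|\xi|$ and $|\zeta|$. On this product of spheres, the inner product is a function of the length of the sum. By 1 we may multiply by it once more. The result is a positive measure in $\mathfrak M$ whose support contains $\xi+\zeta$. This proves (10).

Let $E\subset C$ be a maximal nonzero linear subspace. If $\zeta\in C$ is not orthogonal to $E$, then (10) and closedness give $E+\mathbb R\zeta\subset C$, so $\zeta\in E$. Hence $C\subset E\cup E^\perp$.

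It follows that the maximal nonzero subspaces $E_1,\dots,E_k$ of $C$ are mutually orthogonal, and that $S$ is the union of their unit spheres. Let $E_0$ be the orthogonal complement of their sum.

**Step 3: high degrees concentrate on the blocks.** Let $\omega$ be the uniform probability measure on the unit sphere. Let $f_n\in\mathcal F$ be nonzero, nonnegative and homogeneous, with degrees $N_n\to\infty$. Put $\mu_n=f_n\omega/\int f_n\,d\omega$. We claim that every weak limit point of $\mu_n$ is carried by $S$.

For $Z\sim\gamma$, the space $\mathcal F$ contains

$$e^{\Delta/2}f_n(y)=\mathbb Ef_n(y+Z)=e^{-|y|^2/2}\,\mathbb E\big[f_n(Z)e^{\langle y,Z\rangle}\big].$$

Its part of degree $m$, divided by $\mathbb E|Z|^{N_n+m}\int f_n\,d\omega$, is

$$\sum_{2j\le m}\frac{(-|y|^2/2)^j}{j!\,(m-2j)!}\,\frac{\mathbb E|Z|^{N_n+m-2j}}{\mathbb E|Z|^{N_n+m}}\;\mu_n^{[m-2j]}(y).$$

The terms with $j\ge1$ tend to zero. So every limit point lies in $\mathfrak M$, which proves the claim.

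As a consequence,

$$f\in\mathcal F\text{ depends only on }y_0\quad\Longrightarrow\quad\deg f\le2. \tag{11}$$

Otherwise take $f$ homogeneous of degree at least 3 and iterate $f\mapsto\Gamma(f,f)$. This gives a sequence $f_n$ as above, depending only on $y_0$. Under $\omega$, the length and direction of $y_0$ are independent. Under $\mu_n$, the law of $|y_0|$ is therefore tilted by $|y_0|^{N_n}$ and concentrates at 1. The limit points are carried by $E_0$, which is disjoint from $S$. This is a contradiction.

If $k=0$, skip to the last paragraph of Step 5. Assume now that $k\ge1$.

**Step 4: radial polynomials.** Average over reflections:

$$Tf(y)=\int f\big(y-2\langle\xi,y\rangle\xi\big)\,\mu_*(d\xi).$$

Taylor's formula gives the finite sum

$$Tf=f+\sum_{j\ge1}\frac{(-2)^j}{(2j)!}\,\Gamma_j\big(\mu_*^{[2j]},f\big),$$

so $T$ preserves $\mathcal F$.

On forms of a fixed degree, with the $L^2(\omega)$ norm, $T$ is a self-adjoint average of isometries. By strict convexity, its fixed vectors are those fixed by all reflections with $\xi\in S$. These reflections generate $O(E_1)\times\dots\times O(E_k)$. Averaging over this group is thus a spectral projection of $T$, and it preserves $\mathcal F$.

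Averaging $\mu_*^{[2]}$ and $\mu_*^{[4]}$ shows that $\sum\alpha_cr_c$ and $\sum\alpha'_cr_c^2$ lie in $\mathcal F$, with all coefficients positive. Define

$$D=\Big\{\lambda\in\mathbb R^k:\ \sum\lambda_cr_c\in\mathcal F\Big\}.$$

We have

$$\Gamma\Big(\sum\lambda_cr_c,\sum\kappa_cr_c^m\Big)=4m\sum\lambda_c\kappa_cr_c^m. \tag{12}$$

So $D$ is a subalgebra of $\mathbb R^k$ containing $\alpha$. By polynomial interpolation, it contains $1$ and the inverse of each of its elements with no zero entry.

Let $d_c=\dim E_c$. Since $\Delta r_c^2=4(d_c+2)r_c$, the vector $((d_c+2)\alpha_c')_c$ is in $D$. Inverting it and using (12) gives

$$\psi=\sum_c\frac{r_c^2}{d_c+2}\in\mathcal F.$$

A direct computation gives $|\nabla^3r_c^2|^2=192(d_c+2)r_c$. Hence $\Gamma_3(\psi,\psi)=192\sum r_c/(d_c+2)$. Inverting again shows that $\mathbf d=(d_c)\in D$, and (12) gives $\sum r_c^2\in\mathcal F$.

Put $\Phi_m=\sum_c r_c^m$. From $\Gamma(\Phi_2,\Phi_m)=8m\Phi_{m+1}$ we obtain $\Phi_m\in\mathcal F$ for all $m\ge1$.

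**Step 5: different blocks do not interact.** Let $\Theta_c=\langle y_c,\nabla\rangle$. For $n\ge0$, the operator

$$T_n=\sum_{c\ge1}r_c^n\Theta_c=\frac{\Gamma(\Phi_{n+1},\cdot)}{2n+2}$$

preserves $\mathcal F$. So does

$$T_nT_m-2mT_{n+m}=\sum_{c,c'\ge1}r_c^nr_{c'}^m\Theta_c\Theta_{c'}.$$

For homogeneous $f\in\mathcal F$, linear combinations give the homogeneous polynomials

$$F_n=\sum_{1\le c<c'}(r_c-r_{c'})^2(r_cr_{c'})^n\,\Theta_c\Theta_{c'}f\in\mathcal F .$$

Suppose $\Theta_1\Theta_2f\ne0$. Choose a closed spherical cap on which $\Theta_1\Theta_2f$ does not vanish, $r_1>r_2>0$, and $r_2>r_c$ for all $c\ge3$. Let $\tau>0$ be the minimum of $r_1r_2$ on the cap.

For large $n$, the term $(1,2)$ dominates on the cap. By Euler's identity, $|\nabla F_n|\ge|F_n|\ge\kappa\tau^n$ there, for some $\kappa>0$. On the other hand, $|\nabla F_n|=O(n(\tau/2)^n)$ on the open neighborhood of $S$ in the sphere where $r_cr_{c'}<\tau/2$ for all $c<c'$.

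The normalized measures $|\nabla F_n|^2\omega$ therefore give this neighborhood vanishing mass, contradicting Step 3. The same argument applies to any pair of blocks. So no monomial of an element of $\mathcal F$ involves two of $y_1,\dots,y_k$.

Next put $y'=(y_1,\dots,y_k)$. The operators $\Theta-T_0$ and $T_0$ preserve $\mathcal F$, so $\mathcal F$ is bigraded by the degrees in $y_0$ and $y'$. Suppose $0\ne f\in\mathcal F$ has bidegree $(i,j)$ with $i,j\ge1$. We may assume $j\ge2$, by replacing $f=\sum f_c(y_0,y_c)$ with $T_1f=j\sum r_cf_c\neq0$.

The part of $\Gamma(f,f)$ of bidegree $(2i,2j-2)$ is $g=|\nabla_{y'}f|^2\ne0$. The part of $\Gamma_{2j-2}(g,g)$ of bidegree $(4i,0)$ is $|\nabla_{y'}^{2j-2}g|^2\ne0$. This contradicts (11).

Thus $\mathcal F$ is the sum of a graded space of polynomials in $y_0$ of degree at most 2 and a space of sums $\sum a_c(y_c)$. The quadratic and linear parts of the first space define $J$ and $U$. Closure under $\Gamma$ gives $A^2\in J$ and $Ab\in U$ for $A\in J$ and $b\in U$.

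**Step 6: multiplication.** Put $\mathcal A_0=D$. For $n\ge1$, let $\mathcal A_n$ be the tuples of forms of degree $n$ with $\sum a_c(y_c)\in\mathcal F$. Let $\mathcal A=\bigoplus\mathcal A_n$. It contains $1$, $\mathbf d$, $r$ and $r^2$. The blockwise operations $\Delta$ and $\Gamma$ stay in $\mathcal A$ whenever the result is homogeneous of positive degree.

For $\lambda\in D$ and $a\in\mathcal A_n$ with $n\ge1$,

$$\Gamma(\lambda r,a)=2n\lambda a,\qquad\Gamma(r^2,a)=4n\,ra.$$

With the definition of $D$, this gives $D\mathcal A\subset\mathcal A$ and $r\mathcal A\subset\mathcal A$.

If $a\in\mathcal A_2$, then $r\Delta a=\Delta(ra)-(2\mathbf d+8)a\in\mathcal A_2$, so $\Delta a\in D$. Hence $\Delta\mathcal A\subset\mathcal A$.

Finally, for $a\in\mathcal A_m$ and $b\in\mathcal A_n$ with $m,n\ge1$,

$$\Gamma(ra,b)=r\,\Gamma(a,b)+2n\,ab\in\mathcal A. \tag{13}$$

If $m+n>2$, then $\Gamma(a,b)\in\mathcal A$ already. If $m=n=1$, the Laplacian of (13) is $(2\mathbf d+4)\Gamma(a,b)$, so again $\Gamma(a,b)\in\mathcal A$. In both cases (13) gives $ab\in\mathcal A$. So $\mathcal A$ is a Laplacian algebra and $\mathcal F$ is standard. ∎

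### A.3 Proof of Proposition 5.1

**Step 1: averaging.** Give $\Omega$ the measure $\bar\gamma=\sum_{c\ge1}\gamma_c$, and let $\mathsf{Av}$ be conditional expectation given $\sigma(\mathcal A)$. This is a version of the averaging operator of [13]. We verify the properties we need.

First, $\mathcal A$ is dense among the basic functions in $L^2(\bar\gamma)$. Let $u\perp\mathcal A$ and $a\in\mathcal A$. The image of $ua\bar\gamma$ under $r$ has an exponential moment, and all its moments vanish, so it is zero. Hence $\int_{r\le K}ua\,d\bar\gamma=0$ for every $K$.

The set $\{r\le K\}$ is compact. By Weierstrass approximation, $a$ may be replaced there by any continuous function of finitely many elements of $\mathcal A$. A monotone class argument gives $\mathsf{Av}\,u=0$, which proves density.

Since $\mathcal A$ is $L$-invariant, it is spanned by Hermite tuples. So $\mathsf{Av}$ commutes with $P_s$ and with taking blockwise means, on $L^2$ and hence on $L^1$. Also, the Hermite expansion of a basic $L^2$ function has its terms in $\mathcal A$. Thus basic $H^1$ functions are $H^1$-limits of elements of $\mathcal A$, and $La$ is basic for basic $a\in C_c^\infty$.

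Let $\chi_K=\chi(r/K)$ be smooth cutoffs increasing to 1, with $\chi=1$ near 0. They are basic. Using them, we see that $La$ is basic for every smooth basic $a$. So is

$$\Gamma(a,b)=\tfrac12\big(L(ab)-aLb-bLa\big)$$

for smooth basic $a$ and $b$.

**Step 2: the fitted law.** Let $\varrho_c\gamma_c$ be the marginal of $p$ on $E_c$, and put $\beta=\mathsf{Av}\,\varrho$. Each $\beta_c\gamma_c$ has mass one, because $\mathsf{Av}$ commutes with blockwise means. It has finite second moment, because $r$ is basic. Any upper and lower bounds on $\varrho$ pass to $\beta$.

On $E_0$, let $m$ be the projection of $\mathbb E_py_0$ onto $U$. Put

$$\Sigma_p=\mathbb E_p(y_0-m)(y_0-m)^\top\succ0,$$

and let $\Sigma-I$ be the Frobenius projection of $\Sigma_p-I$ onto $J$, as in [8].

The space $J$ contains every polynomial without constant term in any one of its elements. If $\lambda\ne1$ is an eigenvalue of $\Sigma$, its eigenprojection $Q$ therefore lies in $J$. Then $\lambda\operatorname{tr}Q=\operatorname{tr}(Q\Sigma_p)>0$, so $\Sigma\succ0$. These choices define $q\in\mathcal E$.

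Let $\mathcal Q$ be the part of (3) depending only on $y_0$, including constants. It is invariant under $L$, $\Gamma$ and $P_s$. It is spanned by $1$ and the functions $\langle b,y_0\rangle$ and $\langle y_0-m,A(y_0-m)\rangle$. Hence $p$ and $q$ give the same expectations on $\mathcal Q$, and so do their standardized noised laws.

Every Gaussian factor in $\mathcal E$ has $\Sigma^{-1}\in I+J$ and $\Sigma^{-1}m\in U$. Its log-density relative to $\gamma_0$ thus lies in $\mathcal Q$. This applies also to the noised factor $\mathcal N(e^{-s}m,I+e^{-2s}(\Sigma-I))$. Therefore

$$\log P_s(q/\gamma)=F_0(y_0)+\sum_{c\ge1}F_c(y_c),$$

where $F_0\in\mathcal Q$, and $F=(F_1,\dots,F_k)=\log P_s\beta$ is smooth and basic.

**Step 3: the normal equations.** Since $P_s\beta=\mathsf{Av}\,P_s\varrho$ and $\Gamma(F,F)$ is basic,

$$\int\Gamma(F,F)P_s\varrho\,d\bar\gamma=\int\Gamma(F,F)P_s\beta\,d\bar\gamma<\infty.$$

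Finiteness holds because a noised law with finite second moment has a square-integrable score. So the candidate field lies in $L^2(\rho_s\gamma)$.

For $f\in\mathcal Q$, integration by parts gives

$$\int\Gamma(F_0-\log\rho_s,f)\,\rho_s\,d\gamma=\int\big[\Gamma(F_0,f)+Lf\big]\rho_s\,d\gamma.$$

The bracket lies in $\mathcal Q$, so we may replace $\rho_s$ by $P_s(q/\gamma)$. The integral then vanishes by integration by parts.

For smooth basic $a$, the function

$$u=\chi_K\Gamma(F,a)+\chi_KLa+\Gamma(\chi_K,a)$$

is basic and compactly supported. In the same way,

$$\sum_{c\ge1}\int\chi_K(y_c)\,\Gamma(F_c-\log\rho_s,a_c)\,\rho_s\,d\gamma=\int u\,P_s\varrho\,d\bar\gamma=\int u\,P_s\beta\,d\bar\gamma=0.$$

If the $\nabla a_c$ lie in $L^2(\rho_s\gamma)$, let $K\to\infty$ by dominated convergence. These are the normal equations for the smooth version.

For a test law, the square-integrable fields of the smooth version contain $\nabla\mathcal F$ and lie in its closure, by Step 1. This proves (i).

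**Step 4: likelihood.** For $q'\in\mathcal E$, the function $\log(q/q')$ is an element of $\mathcal Q$ plus $\sum_c\log(\beta_c/\beta'_c)$. The basic set $\{\beta=0\}$ is null for $\varrho\bar\gamma$.

The positive and negative parts of $\log(\beta/\beta')$ are basic, so they have the same integrals against $\varrho\bar\gamma$ and $\beta\bar\gamma$. The negative part has integral at most $\int\beta'\,d\bar\gamma=k$. Hence $\mathbb E_p\log(q/q')=\mathbb E_q\log(q/q')$, which is (ii).

For the pointwise limit, let $s$ correspond to $t=\varepsilon$. Then (1) reads

$$\hat\ell_\varepsilon(v^q;\cdot)=d\log\sigma_\varepsilon-P_s\log\gamma-P_s\log P_s(q/\gamma).$$

The Gaussian terms are quadratic polynomials whose coefficients are continuous at $s=0$. For the blocks, Jensen's inequality gives

$$P_{2s}\log\beta\le P_s\log P_s\beta\le\log P_{2s}\beta.$$

If $\beta$ and $1/\beta$ are bounded, both outer terms tend to $\log\beta$ at Lebesgue points of $\beta$. ∎

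### A.4 Proof of Corollary 5.2

Take $\mathcal F$ as in (4).

(i) If $k\ge1$, then $\mathcal F$ contains $\sum_cr_c^m$ for all $m$ and has infinite dimension. So $k=0$, and $\mathcal E$ consists of Gaussians.

(ii) Here $\mathcal F$ contains all polynomials of degree at most 2. As (3) has no cross terms, only one of $E_0,\dots,E_k$ is nonzero. If it is $E_0$, then $J$ and $U$ are maximal and $q$ is the moment-matched Gaussian. Otherwise $\mathcal A$ contains all linear forms, so every measurable function is basic and $q=p$.

(iii) Antisymmetric linear fields are orthogonal to all gradients in $L^2(\gamma)$. By (4), the gradient part $\frac12(M+M^\top)y$ of $My$ lies in $\overline{\nabla\mathcal F}$. Its Hermite expansion shows that $\langle y,(M+M^\top)y\rangle\in\mathcal F$.

Closure under $\Gamma$ puts the field $(M+M^\top)^2y$ in $V_s$, so this field respects the mask. Entrywise, $(M+M^\top)^2$ dominates both $M^\top$ and $M^2$. The relation is therefore symmetric and transitive. ∎

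### A.5 Proof of Proposition 6.1

(i) The ODE of $v^q$ samples $q$, so the round is CFM training on $p=Rq/\mathbb E_qR$. This law has finite second moment, and its marginals on $E_1,\dots,E_k$ are test laws. Proposition 5.1 gives $q^+$ and the convergence of both NLL estimates. By Jensen's inequality and Proposition 5.1(ii),

$$\log\frac{\mathbb E_{q^+}R}{\mathbb E_qR}=\log\mathbb E_p\frac{q^+}{q}\ \ge\ \mathbb E_p\log\frac{q^+}{q}=\mathrm{KL}(q^+\|q).$$

(ii) For every $\delta\in(0,1)$, Theorem 4.2 gives a law $p$ with $\|p/\gamma-1\|_\infty<\delta$ whose trained CFM estimate does not converge almost everywhere to any NLL. Take $R=p/\gamma$. One round from $v^\gamma$ returns $\hat v^p$, and $\hat\ell_\varepsilon(v^\gamma;\cdot)\to-\log\gamma$. If the log-ratio converged to $\log(q/\gamma)$, then $\hat\ell_\varepsilon(\hat v^p;\cdot)$ would converge to $-\log q$, a contradiction. ∎
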